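# Detecting and Estimating Heterogeneity with Federated Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Transfer learning begins by comparing a source with the target. We ask how accurately this comparison can be made when the sites share only differentially private messages. Even with two sites, the absence of a trusted server can be exponentially costly. Deciding whether two $d$-dimensional Gaussian means differ by one in a single unknown coordinate takes $O(\log d+1/\epsilon)$ records under central differential privacy, but $\Omega(\sqrt d/\epsilon)$ under federated differential privacy, whatever the interaction.

For two sites in the high-privacy regime, we characterise the detectability of every set of contrasts, up to absolute constants, by a semidefinite program. One complex number per site is always an optimal message. At lower privacy, we find the minimax separation, up to logarithmic factors, for every sparsity, every symmetric norm and any number of sources. For estimating the contrast between two sites, we show that nothing essentially improves on publishing both means and thresholding their difference.

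## 1 Introduction

Li, Tian, Feng and Yu (2024) study transfer learning when a target and $K$ sources exchange only private messages, a constraint they call federated differential privacy (FDP). For mean estimation and low-dimensional regression, they show that the privacy error exceeds its value under a trusted server by a factor $\sqrt K$. With two sites, the server is therefore worth only a constant factor.

Their procedures start by deciding which sources are informative. Each site publishes a private estimate of its parameter, and a source is kept if its estimate is close to the target's. One would hope to do much better. Testing is usually easier than estimation, and the *contrast* between two sites is often sparse even when their parameters are not (Bastani, 2021). This suggests a question:

> Can sites learn how they differ more cheaply than by publishing their parameters?

We answer it in the Gaussian location model. Section 2 treats arbitrary sets of contrasts, and Section 3 treats sparse contrasts with many sources. Section 4 covers other metrics and estimation. Proofs are in the Appendices.

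### 1.1 Federated transfer learning

The target holds a data set $D_0$ of $n=n_0$ records from $\mathcal N(\theta+u,I_d)$. Source $k\in[K]$ holds a data set $D_k$ of $n_k\ge n$ records from $\mathcal N(\theta,I_d)$. All records $X_i^{(k)}$ are independent. The contrast $u$ is the object of interest, and $\theta\in\mathbb R^d$ is an unknown nuisance parameter. For $K=1$, testing $u=0$ is the source detection step of Li et al. with similarity level zero.

### 1.2 Privacy framework

A protocol starts with a public random seed and has finitely many messages. Each message depends only on its sender's data, its sender's private coins and the public past. The transcript $Z$ consists of the seed and all messages.

**Definition 1.** A protocol is $(\epsilon,\delta)$-FDP if, for every event $E$,
$$\mathbb P(Z\in E\mid D)\le e^\epsilon\,\mathbb P(Z\in E\mid D')+\delta$$
whenever $D=(D_0,\dots,D_K)$ and $D'$ differ in one record.

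This class contains the mechanisms of Li et al., which use a fresh batch of records in each round, and it also allows records to be reused. Our lower bounds hold for the whole class. In our upper bounds each site speaks once, so they fit the narrower class after one site has announced the seed.

Throughout, $0<\epsilon\le1$. The lower bounds assume
$$0\le\delta\le\frac{\epsilon^4}{100\,nd^2}.\tag{1}$$

### 1.3 Minimax detection under FDP constraints

A non-empty set $\Delta\subseteq\mathbb R^d$ is *detectable* if some FDP protocol admits a test, based on $Z$, with the following property. For every $\theta$, it rejects with probability at most $1/4$ when $u=0$, and at least $3/4$ when $u\in\Delta$.

The *minimax separation* for $s$-sparse contrasts is the infimum of those $\rho$ for which $\{u:\|u\|_0\le s,\ \|u\|_2\ge\rho\}$ is detectable.

### 1.4 Contributions

Our first result concerns two sites of size $n$ with $\epsilon\le n^{-1/2}$. An arbitrary set $\Delta$ is detectable if and only if, up to absolute constants, $n^2\epsilon^2\gtrsim1\vee\tau(\Delta)$, where
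$$\tau(\Delta)=\inf\{\operatorname{tr}J:\ J\succeq0,\ u^\top Ju\ge1\text{ for all }u\in\Delta\}.\tag{2}$$

Table 1 summarises the main rates for sparse contrasts. The gap between its columns can be polynomial in $d$ already at $K=1$.

| Problem | Central DP | FDP |
|---|---|---|
| Detection, $\epsilon\ge n^{-1/2}$ | $\dfrac{s\wedge\sqrt d}{n}$ | $\dfrac{d}{Kn^2\epsilon^2}+\min\Big\{\dfrac sn,\ \dfrac{\sqrt d}{n}+\dfrac{d}{\sqrt K\,n^{3/2}\epsilon}\Big\}$ |
| Estimation, $K=1$ | $\dfrac sn+\dfrac{s^2}{n^2\epsilon^2}$ | $\dfrac sn+\dfrac{sd}{n^2\epsilon^2}$ |

*Table 1. Squared rates for an $s$-sparse contrast, up to logarithmic factors, when all sites have size $n$.*

### 1.5 Related work

Closest in motivation are Haghifam et al. (2026). They ask whether two parties can privately decide if their data are worth combining, and derive limits under pure privacy from the information-cost bound of McGregor et al. (2010). The idea that private two-party comparisons can be hard belongs to those works. Andoni et al. (2019) study the communication needed for two-party closeness testing. Auddy et al. (2026) study two private servers holding different features of the same people. To our knowledge, the characterisation (2) and the FDP rates above are new.

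Private Gaussian testing with a *known* null has been studied by Narayanan (2022) under central privacy and by Cai et al. (2024b) under FDP. Under local privacy, Kent et al. (2025) obtain two-sample lower bounds from one-sample ones. That route cannot give our results: if $\theta$ were known, the target could test alone at the central rate.

Our lower bounds combine several existing tools:

- the Fisher information bound for private transcripts (Cai et al., 2021, 2024a);
- the Hellinger inequality for protocols of Bar-Yossef et al. (2004), a relative of which Asi et al. (2026) apply to private selection;
- the interactive data-processing inequality of Hadar et al. (2019);
- the max-information bound of Rogers et al. (2016).

Turning a protocol into a Euclidean embedding is in the spirit of Andoni et al. (2015).

### 1.6 Notation

The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to absolute constants. We write $u_{(t)}$ for the $t$-th largest of $|u_1|,\dots,|u_d|$. We use $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$, so that $\mathrm{TV}\le\sqrt2H$. Finally,
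$$U=\epsilon^2\sum_{k=1}^Kn_k^2,\qquad\lambda=\log(ed),\qquad\ell=\log\Big(\frac{ed}{\delta}\sum_{k=0}^Kn_k\Big).$$
Statements involving $\ell$ assume $0<\delta<1$.

## 2 Detecting an Arbitrary Contrast

### 2.1 Federated private detection

Let $K=1$ and $n_1=n$. Put $\tau_+=1\vee\tau(\Delta)$, and choose $J$ feasible in (2) with $\operatorname{tr}J\le2\tau_+$. The seed is a vector $w\sim\mathcal N(0,J/(40\tau_+))$. Site $k\in\{0,1\}$ releases
$$Z_k=\frac1n\sum_{i=1}^n e^{\mathrm i\langle w,X_i^{(k)}\rangle}+\frac{4}{n\epsilon}(L_k+\mathrm iL_k'),$$
where $L_k,L_k'$ are independent standard Laplace variables. With $v=1/n+64/(n\epsilon)^2$, we reject if $|Z_0-Z_1|>10\sqrt{2v}$.

Private comparison of random features goes back at least to Raj et al. (2019). Here the law of the feature is matched to $\Delta$.

**Theorem 1.** *This one-round protocol is $(\epsilon,0)$-FDP. It detects $\Delta$ whenever $n\wedge n^2\epsilon^2\ge C\tau_+$.*

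### 2.2 Optimality and minimax lower bound

**Theorem 2.** *Assume (1), and let $K$ and $n_k\ge n$ be arbitrary. If $\Delta$ is detectable, then $n\epsilon\ge1/4$ and $\tau(\Delta)\le40U$.*

For two equal sites with $\epsilon\le n^{-1/2}$, the two theorems match for every $\Delta$. Interaction, long messages and a positive $\delta$ satisfying (1) together gain at most a constant factor.

The lower bound rests on a simple mechanism. A protocol that notices a shift of one site by $u$ must also notice a shift of *all* sites by $u$. It therefore reveals the nuisance parameter in every direction in which it can detect a contrast, and privacy limits the total it can reveal. A trusted server avoids this by cancelling $\theta$ before releasing anything.

Suppose $\Delta$ is invariant under permutations and sign changes of the coordinates. Averaging $J$ over this group gives
$$\tau(\Delta)=\frac{d}{\inf_{u\in\Delta}\|u\|_2^2}.\tag{3}$$
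Hence, for two equal sites and $C/n\le\epsilon\le n^{-1/2}$, the minimax separation is of order $\sqrt d/(n\epsilon)$ for *every* $s$. This is $\sqrt d$ times smaller than the estimation error $d/(n\epsilon)$, but sparsity is of no use.

**Remark 1 (an exponential gap).** Take two equal sites and $\Delta=\{\pm e_1,\dots,\pm e_d\}$. Theorem 2 requires $n\ge\sqrt d/(7\epsilon)$. Up to the constant, this remains true if both means are known to lie in $[-1,1]^d$; see Appendix A.3.

A trusted server can instead clip the coordinates of $X_i^{(0)}-X_i^{(1)}$ to $[-1,1]$ and average over $i$. It releases the largest absolute coordinate with Laplace noise of scale $2/(n\epsilon)$. The clipped coordinates have mean zero under the null, and one has mean bounded away from zero under the alternative. By Hoeffding's inequality, $n\ge C(\log d+1/\epsilon)$ suffices.

## 3 Detecting a Sparse Contrast

We now let $\epsilon\ge n^{-1/2}$, and allow any $K$ and any $n_k\ge n$. Define
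$$m=\lfloor U/n\rfloor\wedge d\ \ge1,\qquad\rho_s^2=\frac dU+\frac1n\min\Big\{s,\frac d{\sqrt m}\Big\}.\tag{4}$$
Up to logarithms, $m$ is the number of linear measurements of $\theta$ that the sources can publish with error $n^{-1/2}$ each.

### 3.1 Federated private sparse detection

The procedure combines a random projection with the multiscale subsampling used in streaming algorithms (Indyk and Woodruff, 2005). Its last step is a distance-based test in the manner of Dwork and Lei (2009). The subroutine PrivateMean (Lemma 9) releases a sample mean plus Gaussian noise of known variance.

**Algorithm 1.**

1. The seed determines a matrix $M$ with two blocks of rows. The block $M_1$ has $m$ uniformly random orthonormal rows. For each power of two $t\le d$, the block $M_2$ has $20m$ independent rows. Each of these has $b_t=\lceil d/(tm)\rceil$ uniformly placed entries $\pm b_t^{-1/2}$ with independent uniform signs, and zeros elsewhere.
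2. Source $k$ applies PrivateMean to the vectors $MX_i^{(k)}$, with noise variance $v_k$. The releases are averaged with weights $\pi_k=n_k^2\epsilon^2/U$ to give $\hat\mu$. Put $\sigma^2=\sum_k\pi_k^2(n_k^{-1}+v_k)$.
3. Let $g=\lceil10/\epsilon\rceil$. For a subsample $I$ of $n-g$ target records, let $y_1,y_2$ be the two blocks of $M\bar X_I-\hat\mu$. Say that $I$ *raises an alarm* if
$$\|y_1\|_2^2-\frac m{n-g}-m\sigma^2>\frac{C_1\ell^3\sqrt m}{n}\qquad\text{or}\qquad\|y_2\|_\infty>\frac{C_1\ell^2}{\sqrt n}.$$
4. Let $T$ be the least number of target records that must be changed so that no subsample raises an alarm, capped at $g$. The target announces rejection if $T+L_0/\epsilon>g/2$, where $L_0$ is standard Laplace.

**Theorem 3.** *Suppose $\epsilon\ge n^{-1/2}$ and $n\ge C\ell^2$. For a suitable constant $C_1$, Algorithm 1 is $(\epsilon,\delta)$-FDP and detects*
$$\{u:\ t\,u_{(t)}^2\ge C\ell^4\rho_t^2\text{ for some }t\in[d]\}.$$
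*In particular, without knowing $s$, it detects all $s$-sparse $u$ with $\|u\|_2^2\ge C\ell^5\rho_s^2$.*

### 3.2 Optimality and minimax lower bound

Let $\Delta_s(\rho)$ be the set of $s$-sparse vectors having at least $s/10$ coordinates of modulus at least $\rho/\sqrt s$.

**Theorem 4.** *Suppose $\epsilon\ge n^{-1/2}$ and (1) holds. For every $s\in[d]$, the set $\Delta_s(c\lambda^{-5/4}\rho_s)$ is not detectable.*

Thus $\rho_s$ is the minimax separation up to logarithmic factors. Table 2 shows the two extreme cases.

| | No privacy | Central DP | FDP |
|---|---|---|---|
| $s=1$ | $1/n$ | $1/n$ | $1/n+d/(Kn^2\epsilon^2)$ |
| $s=d$ | $\sqrt d/n$ | $\sqrt d/n$ | $\sqrt d/n+d/(\sqrt Kn^{3/2}\epsilon)$ |

*Table 2. Squared separation, up to logarithmic factors, for $n_k=n$ and $\epsilon\ge n^{-1/2}$.*

The non-private rate $(s\wedge\sqrt d)/n$ is classical (Baraud, 2002). A trusted server attains it by running Steps 3 and 4 on $(X_i^{(0)}-X_i^{(1)})/\sqrt2$, with $m=d$, $M_1=M_2=I_d$, $\hat\mu=0$ and $\sigma=0$. In this range of $\epsilon$, the whole polynomial cost of privacy is therefore due to the missing server.

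The FDP rate has two elbows. It is flat until $s\asymp d/m$, grows like $s/n$ until $s\asymp d/\sqrt m$, and is flat afterwards. When $\sqrt d\ll m\ll d$, privacy is free for $d/m\le s\le\sqrt d$, but costly for much sparser and much denser contrasts. Matching a trusted server at all sparsities takes $K\gtrsim d/(n\epsilon^2)$ sources of size $n$, up to logarithms.

## 4 Extensions

### 4.1 Other measures of similarity

Li et al. formulate similarity through a general metric and analyse the Euclidean one. Our results cover every norm $\|\cdot\|$ that is invariant under permutations and sign changes. Put $\psi(t)=\|e_1+\dots+e_t\|$.

**Corollary 5.** *Under the conditions of Theorems 3 and 4, the infimum of those $\rho$ for which $\{u:\|u\|\ge\rho\}$ is detectable equals*
$$\max_{t\in[d]}\ \psi(t)\rho_t/\sqrt t$$
*up to powers of $\ell$. Algorithm 1 attains this for all such norms simultaneously.*

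For the $\ell_p$ norm with $2\le p\le\infty$, the rate is $\sqrt{d/U}+(d/\sqrt m)^{1/p}/\sqrt n$.

### 4.2 Estimating the contrast

Let $K=1$ and $n_1=n$, with any $\epsilon\le1$. Put
$$\sigma_*^2=\frac1n+\frac d{n^2\epsilon^2},\qquad\Psi(u)=\sum_{j=1}^d(u_j^2\wedge\sigma_*^2).$$

**Theorem 6.** *(i) Suppose $n\epsilon\ge C\ell$. Let both sites run PrivateMean, and obtain $\hat u$ by soft-thresholding the difference at $C\ell^{3/2}\sigma_*$. For all $\theta$ and $u$, with probability at least $0.9$,*
$$\|\hat u-u\|_2^2\lesssim\ell^3\Psi(u).$$

*(ii) Assume (1). Let $\Delta$ be closed under permuting coordinates and under multiplying any coordinate by a number in $[-1,1]$. For every FDP estimator $\hat u$, there exist $\theta$ and $u\in\Delta$ such that, with probability at least $1/4$,*
$$\|\hat u-u\|_2^2\ge c\sup_\Delta\Psi.$$

Over an $\ell_1$ ball of radius $h$, the squared rate is $h^2\wedge h\sigma_*\wedge d\sigma_*^2$. Over $s$-sparse contrasts it is $s/n+sd/(n^2\epsilon^2)$. A trusted server replaces $sd$ by $s^2$, for contrasts with bounded entries, by applying the sparse mean estimator of Cai et al. (2021) to paired differences.

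Negating the source's records turns the contrast into the sum of the two means. The factor $\sqrt{sd}$ is thus also unavoidable for estimating a sparse *pooled* mean of two heterogeneous sites. Li et al. conjecture that the same factor can be removed from their regression bound for large $n$, under additional assumptions. There is no conflict, since in their model the target itself is sparse.

## 5 Conclusion

Sites can detect a dense difference much more cheaply than they can estimate their parameters. To detect a very sparse difference, or to estimate one, they can do essentially no better than to publish their parameters privately.

We have not determined the logarithmic factors in Sections 3 and 4, or the rate with many sources when $\epsilon<n^{-1/2}$. We do not claim that Step 4 of Algorithm 1 is computationally efficient. The lower bounds concern information-theoretic privacy and do not apply to a cryptographic emulation of the server.

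# Appendices

## A Technical Details of Section 2

### A.1 Proof of Theorem 1

The real and imaginary parts of the average have total $\ell_1$ sensitivity at most $4/n$, which gives privacy. Given $w$, the variable $Z_0-Z_1$ has variance at most $2v$, and its mean has modulus
$$2e^{-\|w\|_2^2/2}\,|\sin(\langle w,u\rangle/2)|.\tag{5}$$
By Chebyshev's inequality, it lies within $10\sqrt{2v}$ of its mean with probability at least $0.99$. This controls the null.

Let $u\in\Delta$. Markov's inequality gives $\|w\|_2\le1$ with probability at least $0.95$. The variable $\langle w,u\rangle$ is Gaussian with variance at least $1/(40\tau_+)$, so its density modulo $2\pi$ is at most $C\sqrt{\tau_+}$. Its distance from $2\pi\mathbb Z$ is therefore at least $c/\sqrt{\tau_+}$ with probability at least $0.95$.

On both events, (5) is at least $c'/\sqrt{\tau_+}$, which exceeds $20\sqrt{2v}$ by assumption. The power is at least $0.89$. ∎

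### A.2 Auxiliary results

Independent data sets remain independent conditionally on the transcript, by induction over messages. Let $\Lambda_k(\theta_k)$ be the likelihood ratio of $D_k$ for mean $\theta_k$ against mean zero. Relative to its law when all means vanish, the transcript then has density
$$\mathbb E_0\Big[\prod_k\Lambda_k(\theta_k)\,\Big|\,Z\Big]=\prod_kf_k(Z,\theta_k),\qquad f_k(Z,\theta_k)=\mathbb E_0[\Lambda_k(\theta_k)\mid Z].\tag{6}$$
Almost surely, $f_k(Z,\cdot)$ is a Gaussian factor times a finite Laplace transform, so it is positive and smooth. The score of site $k$ is
$$S_k=\nabla_{\theta_k}\log f_k=\mathbb E\Big[\sum_i(X_i^{(k)}-\theta_k)\,\Big|\,Z\Big].$$

The following is the score argument of Cai et al. (2021, 2024a).

**Lemma 7.** *Under (1), $\mathbb E\|S_k\|_2^2\le10n_k^2\epsilon^2$ for all $k$ and all parameter values.*

*Proof.* Write $F=\mathbb E\|S_k\|_2^2$ and $\eta_i=X_i^{(k)}-\theta_k$, so that $F=\sum_i\mathbb E\langle S_k(Z),\eta_i\rangle$. Fix $i$, and let $Z'$ be the transcript after record $i$ is replaced by an independent copy. Put $G=\langle S_k(Z),\eta_i\rangle$ and $G'=\langle S_k(Z'),\eta_i\rangle$. Their laws satisfy the privacy inequality in both directions.

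By independence, $\mathbb EG'=0$ and $\mathbb EG'^2=F\le n_kd$. By Cauchy–Schwarz and Jensen's inequality, $\mathbb EG^2\le3n_kd^2$. Integrating tails and using $\int_0^\infty(\delta\wedge a/t^2)\,dt=2\sqrt{a\delta}$, we obtain
$$\mathbb EG_+\le e^\epsilon\mathbb EG'_++2\sqrt{\delta\,\mathbb EG^2},\qquad\mathbb EG_-\ge e^{-\epsilon}\mathbb EG'_--2\sqrt{\delta\,\mathbb EG'^2}.$$
Since $\mathbb EG'_+=\mathbb EG'_-\le\sqrt F/2$, summing over $i$ gives
$$F\le n_k\sinh(\epsilon)\sqrt F+6n_k^{3/2}d\sqrt\delta\le1.2\,n_k\epsilon\sqrt F+6n_k^2\epsilon^2.$$
Solving this quadratic inequality proves the claim. ∎

Let $P_{x,y}$ be the law of $Z$ when the target has mean $x$ and the sources have mean $y$. Let $J(x,y)=\mathbb E\,SS^\top$, where $S=\sum_{k=0}^KS_k$. Conditional independence gives $\mathbb E\langle S_k,S_l\rangle=0$ for $k\ne l$. Since $n_0\le n_1$, Lemma 7 yields
$$\operatorname{tr}J(x,y)\le20U.\tag{7}$$

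**Lemma 8.** *Assume (1). For all $x,y,u$,*
$$H^2(P_{x,y},P_{x+u,y})\le\frac14\int_0^1u^\top J(x+tu,y+tu)\,u\,dt.\tag{8}$$
*Consequently, if $\theta\sim\mathcal N(0,L^2I_d)$, $w\in\mathbb R^d$ and $J_{w,L}=\mathbb EJ(\theta+w,\theta)$, then*
$$\mathbb E\,H^2(P_{\theta+w,\theta},P_{\theta+w+u,\theta})\le\frac14u^\top J_{w,L}u+\frac{5U\|u\|_2^3}{L}.\tag{9}$$

*Proof.* In (6), let $f,f'$ be the target's factor at $x$ and $x+u$. Let $g,g'$ be the product of the sources' factors at $y$ and $y+u$. Following Bar-Yossef et al., observe that
$$\int\sqrt{ff'}\,g+\int\sqrt{ff'}\,g'\ge2\int\sqrt{ff'gg'}.$$
The second integral is a Hellinger affinity, so it is at most one. Hence
$$H^2(P_{x,y},P_{x+u,y})\le2H^2(P_{x,y},P_{x+u,y+u}).$$

Let $p_t$ be the density of $P_{x+tu,y+tu}$. The right-hand side equals $\|\sqrt{p_1}-\sqrt{p_0}\|_{L^2}^2$, which is at most $\int_0^1\|\partial_t\sqrt{p_t}\|_{L^2}^2\,dt$. As $\partial_t\sqrt{p_t}=\frac12\langle u,S\rangle\sqrt{p_t}$, this proves (8).

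The laws of $\theta$ and $\theta+tu$ are within $\|u\|_2/L$ in total variation. Together with (7), this gives (9). ∎

### A.3 Proof of Theorem 2

Detectability implies $\mathrm{TV}(P_{\theta,\theta},P_{\theta+u,\theta})\ge1/2$ for all $\theta$ and all $u\in\Delta$. Changing one record moves the transcript by at most $\epsilon+\delta\le2\epsilon$ in total variation. Changing all $n$ target records thus gives $2n\epsilon\ge1/2$.

Detectability also implies $H^2(P_{\theta,\theta},P_{\theta+u,\theta})\ge1/8$. By (7), the matrices $J_{0,L}$ converge along some sequence $L\to\infty$ to a matrix $\bar J\succeq0$ with $\operatorname{tr}\bar J\le20U$. By (9), $u^\top\bar Ju\ge1/2$ for every $u\in\Delta$. So $2\bar J$ is feasible in (2). ∎

For the bounded version in Remark 1, let $\bar J$ be the average of $J(\theta,\theta)$ over $[-1,1]^d$. Average (8), with $x=y=\theta$ and $u=e_j$, over the half-cube $\theta_j\le0$. The density of $\theta+te_j$ is at most twice the uniform density on the cube, so $1/8\le\bar J_{jj}/2$. Summing over $j$ gives $d\le80U$.

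## B Technical Details of Section 3

### B.1 Auxiliary results

The next three lemmas are versions of results of Tsfadia et al. (2022), Rogers et al. (2016) and Hadar et al. (2019), respectively. We prove the forms we need.

**Lemma 9 (PrivateMean).** *Let $x_1,\dots,x_{n_k}$ be i.i.d. Gaussian vectors in $\mathbb R^r$, where $r\lesssim d\ell$, with arbitrary mean and unit coordinate variances. Suppose $n_k\epsilon\ge C\ell$. There is an $(\epsilon,\delta)$-private mechanism whose output, except with probability $1/(100K)$, equals $\bar x$ plus independent $\mathcal N(0,v_kI_r)$ noise, where $v_k=Cr\ell^2/(n_k\epsilon)^2$.*

*Proof.* Write $n$ for $n_k$ and put $R=C\sqrt{r\ell}$. Let $c_i$ count the records within distance $R$ of $x_i$, and let $w_i=(4c_i/n-3)_+$. The sum $\sum_iw_i$ has sensitivity at most $5$. Add Laplace noise of scale $10/\epsilon$ to it. If the result exceeds $3n/4$, release the $w$-weighted mean plus the Gaussian noise. Otherwise release zero.

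Consider two neighbouring data sets. If either has $\sum_iw_i<n/2$, both release zero except with probability $\delta$.

Otherwise, any two points with positive weight in either data set are within $R$ of a common record, hence within $2R$ of each other. The measures $\sum_iw_i\delta_{x_i}$ differ by total mass at most $6$. The weighted means therefore differ by $O(R/n)$, and privacy follows by composing the Laplace and Gaussian mechanisms.

With the stated probability, the sample has diameter at most $R$, so that all weights equal one, and the check is passed. ∎

**Lemma 10.** *Let $Z$ be an $(\epsilon,\delta)$-private function of independent records $X=(X_1,\dots,X_n)$, and let $\beta>0$. Outside a set of probability at most $\beta+4n\delta/\epsilon$, the law of $(X,Z)$ has density at most $e^{Cn\epsilon^2+1}/\beta$ relative to the product of its marginals.*

*Proof.* Let $P_i$ be the law of $(Z,X_{\le i})$, and let $P_i'=P_{i-1}\otimes\mathrm{law}(X_i)$. Resampling $X_i$ shows that $P_i$ and $P_i'$ satisfy the privacy inequality in both directions. Let $r_i=dP_i/dP_i'$, with value $\infty$ on the singular part. Applying the privacy inequality to the two events below gives
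$$P_i(r_i>e^{2\epsilon})\le2\delta/\epsilon,\qquad P_i'(r_i<e^{-2\epsilon})\le2\delta/\epsilon.$$

Put $\eta_i=P_i'(r_i<e^{-2\epsilon}\mid Z,X_{<i})$ and $\tilde r_i=r_i\mathbf 1\{r_i\le e^{2\epsilon}\}$. For $r\ge0$,
$$r^2\mathbf 1\{r\le e^{2\epsilon}\}\le2r-1+(e^{2\epsilon}-1)^2+\mathbf 1\{r<e^{-2\epsilon}\}.$$
Integrating conditionally under $P_i'$ gives $\mathbb E[\tilde r_i\mid Z,X_{<i}]\le1+C\epsilon^2+\eta_i$. Thus $\prod_i\tilde r_ie^{-C\epsilon^2-\eta_i}$ has mean at most one.

Outside a set of the stated probability, this product is at most $1/\beta$, every $\tilde r_i$ equals $r_i$, and $\sum_i\eta_i\le1$. The density there is $\prod_ir_i$. ∎

**Lemma 11.** *Let $(A_j,B_j)$, $j\in[d]$, be independent pairs of uniform signs with correlation $\varrho\in[0,1/4]$. Let $Z$ be the transcript of a two-party protocol on inputs $A$ and $B$. If $\bar P_Z$ is its law when $A$ and $B$ are instead independent, then*
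$$\mathrm{KL}(P_Z,\bar P_Z)\le3\varrho^2I(Z;A,B).$$

*Proof.* Under $\bar P$, the inputs are independent given $Z$. The chain rule therefore gives
$$I(A;B)=\mathrm{KL}(P_{ABZ},\bar P_{ABZ})\ge\mathrm{KL}(P_Z,\bar P_Z)+I(A;B\mid Z).$$
Put $R_j=(A_{<j},B_{>j})$. The chain rule also gives $I(A;B\mid Z)\ge\sum_jI(A_j;B_j\mid Z,R_j)$. Hence
$$\mathrm{KL}(P_Z,\bar P_Z)\le\sum_j\Gamma_j,\qquad\Gamma_j=I(A_j;B_j)-I(A_j;B_j\mid Z,R_j).$$

Given $R_j$, the parties can sample their remaining coordinates privately, so $Z$ is the transcript of a protocol on $(A_j,B_j)$. Conditioning on past messages multiplies the $2\times2$ table of this pair by row and column factors. This preserves its odds ratio $\{(1+\varrho)/(1-\varrho)\}^2$. By Cauchy–Schwarz, any table with that odds ratio has correlation at most $\varrho$.

The KL contraction coefficient of a finite channel equals its largest squared maximal correlation over input laws (Ahlswede and Gács, 1976). A message $Y$ from the first party thus lowers the conditional information between $A_j$ and $B_j$ by
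$$I(Y;B_j\mid\text{past},R_j)\le\varrho^2I(Y;A_j\mid\text{past},R_j).$$
The same holds with the parties exchanged. Summing over messages,
$$\Gamma_j\le\varrho^2I(Z;A_j,B_j\mid R_j)=\varrho^2\{\Gamma_j+I(Z;A_j\mid B_j,R_j)+I(Z;B_j\mid A_j,R_j)\}.$$

Independence of the pairs gives $I(Z;A_j\mid B_j,R_j)\le I(Z;A_j\mid A_{<j},B)$, and these bounds sum to $I(Z;A\mid B)$. The last terms are handled symmetrically. Therefore $(1-\varrho^2)\sum_j\Gamma_j\le2\varrho^2I(Z;A,B)$. ∎

### B.2 Proof of Theorem 3

Each site speaks once. The sources are private by Lemma 9, since $n_k\epsilon\ge\sqrt n\ge C\ell$. The target is private because $T$ has sensitivity one.

**Step 1: the sources' error.** The matrix $M$ has $O(m\ell)$ unit rows. Except with probability $0.01$, $\hat\mu$ coincides with $M\theta+e$, where $e$ is centred Gaussian given $M$. Its coordinate variance is
$$\sigma^2\le1/n+Cm\ell^3/U\lesssim\ell^3/n,$$
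and its first block is $e^{(1)}\sim\mathcal N(0,\sigma^2I_m)$. Put $\nu=M_1u-e^{(1)}$. With probability at least $0.99$,
$$\|e^{(2)}\|_\infty\lesssim\sigma\sqrt\ell,\qquad\|\nu\|_2\lesssim\|M_1u\|_2+\sigma\sqrt m,$$
$$\big|\|\nu\|_2^2-m\sigma^2-\|M_1u\|_2^2\big|\lesssim\sigma\|M_1u\|_2+\sigma^2\sqrt m.$$

**Step 2: all subsamples at once.** Let $\zeta_i^{(1)},\zeta_i^{(2)}$ be the blocks of $M(X_i^{(0)}-\theta-u)$. Put $G_{il}=\langle\zeta_i^{(1)},\zeta_l^{(1)}\rangle-m\mathbf 1\{i=l\}$. By Gaussian and chi-squared tail bounds, the following hold together with probability at least $0.99$.

- The coordinates of $\zeta_i^{(2)}$ and the projection of $\zeta_i^{(1)}$ on the direction of $\nu$ are $O(\sqrt\ell)$. Their sums over $i$ are $O(\sqrt{n\ell})$.
- The entries of $G$ are $O(\ell\sqrt m)$, its row sums are $O(\ell\sqrt{nm})$, and its total sum is $O(\ell n\sqrt m)$.

For any subsample $I$,
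$$\sum_{i,l\in I}G_{il}=\sum_{i,l}G_{il}-2\sum_{i\notin I}\sum_lG_{il}+\sum_{i,l\notin I}G_{il}.$$
Only $g\le11\sqrt n\le n/2$ records are omitted, so this is $O(\ell n\sqrt m)$. Likewise the linear sums remain $O(\sqrt{n\ell})$ when restricted to $I$. Combining these bounds with Step 1 and choosing $C_1$ large, every subsample satisfies
$$\Big|\|y_1\|_2^2-\frac m{n-g}-m\sigma^2-\|M_1u\|_2^2\Big|\le\frac{\|M_1u\|_2^2}2+\frac{C_1\ell^3\sqrt m}n,\qquad\|y_2-M_2u\|_\infty\le\frac{C_1\ell^2}{\sqrt n}.\tag{10}$$
If $u=0$, no subsample raises an alarm. Then $T=0$, and Step 4 rejects with probability below $0.01$.

**Step 3: the signal survives.** Suppose $tu_{(t)}^2\ge C\ell^4\rho_t^2$.

First let $t\ge d/\sqrt m$. With probability at least $0.99$,
$$\|M_1u\|_2^2\ge c\,m\|u\|_2^2/d\ge cC\ell^4\sqrt m/n.$$

Now let $t<d/\sqrt m$, and take a power of two $t'\in(t/2,t]$. A row of level $t'$ meets the $t'$ largest coordinates of $u$ with probability at least $1-e^{-t'b_{t'}/d}\ge1/(2m)$. If it does, at least one of the two signs of such a coordinate makes its inner product with $u$ have modulus at least $u_{(t)}/\sqrt{b_{t'}}$. Some row succeeds with probability at least $1-e^{-5}$, and then
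$$\|M_2u\|_\infty^2\ge\frac{tu_{(t)}^2}{t+2d/m}\ge\frac{tu_{(t)}^2}{4n\rho_t^2}\ge\frac{C\ell^4}{4n}.$$
Here we used $d/m\le1+2dn/U$.

In either case, for $C$ large, (10) shows that every subsample raises an alarm. Changing at most $g$ records leaves one subsample intact, so $T=g$. Step 4 then rejects with probability above $0.99$. The failure probabilities sum to less than $1/4$.

The final claim follows because $\rho_t$ is non-decreasing and $\|u\|_2^2\le\lambda\max_{t\le s}tu_{(t)}^2$ for $s$-sparse $u$. ∎

### B.3 Proof of Theorem 4

It suffices to treat the two terms of (4) separately. The set $\Delta_s(\rho)$ is invariant under signed permutations and contains a vector of norm $\rho$. By (3) and Theorem 2, it is not detectable if $\rho^2<d/(40U)$.

Consider the second term. If $s$ is bounded by a constant, the claim follows because no fixed contrast of norm $1/(2\sqrt n)$ is detectable, even without privacy. Assume that $s$ is large, and set
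$$p=\frac s{4d},\qquad\omega^2=\frac{c_2}{\sqrt\lambda}\Big(1\wedge\frac d{s\sqrt m}\Big),\qquad\gamma=\frac{c_1\omega}\lambda,$$
where $c_1,c_2$ are small constants.

**Step 1: two priors.** Write $V=\sqrt n\,\theta$ and $V'=\sqrt n(\theta+u)$. The pairs $(V_j,V_j')$ are independent, with standard normal marginals.

- Under $\mathsf H_0$, $V_j'=V_j$.
- Under $\mathsf H_1$, the pair is jointly Gaussian with correlation $1-\gamma^2$ with probability $2p(1-p)$. Otherwise $V_j'=V_j$.

Under $\mathsf H_1$, the expected number of non-zero coordinates of $u$ is at most $s/2$. The expected number exceeding $\gamma/\sqrt n$ in modulus is at least $s/6$. Hence $u\in\Delta_s(\gamma\sqrt{s/n})$ with probability at least $0.99$. Moreover,
$$\gamma^2s/n\asymp\lambda^{-5/2}\min\{s,d/\sqrt m\}/n.$$
It therefore suffices to show that the two transcript laws are within $1/4$ in total variation.

Let $Y=\sqrt n\,\bar X^{(0)}$, which equals $V'$ plus independent standard Gaussian noise. By sufficiency, the transcript law depends on the prior only through the law of $(Y,V)$.

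**Step 2: a second representation.** Independently for each $j$, draw centred Gaussians $W_j^0,W_j^1$ with variances $2/3$ and correlation $1-\gamma^2$. Draw Bernoulli$(p)$ labels $a_j,b_j$, equal under $\mathsf H_0$ and independent under $\mathsf H_1$. With independent noises, set
$$Y_j=\tfrac32W_j^{a_j}+\mathcal N(0,\tfrac12),\qquad V_j=W_j^{b_j}+\mathcal N(0,\tfrac13).$$
Given the labels, this pair is Gaussian with variances $2$ and $1$. Its covariance is $1$ if $a_j=b_j$, and $1-\gamma^2$ otherwise. So the construction reproduces the law of $(Y,V)$ under each hypothesis.

Let $E$ be the event that, for all $j$:

- $|W_j^1-W_j^0|\le C\gamma\sqrt\lambda$;
- each of $Y_j$ and $V_j$ lies within $C\sqrt\lambda$ of the midpoint of its two possible conditional means.

For suitable $C$ and small $c_1$, $\mathbb P(E)\ge0.99$. By symmetry about the midpoints, $E$ is independent of the labels given $W$. In particular, $(W,\mathbf 1_E)$ has the same law under both hypotheses.

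**Step 3: reduction to weakly correlated signs.** Condition on $W$ and $E$. The coordinates remain independent. Fix $j$, and let $f_0,f_1$ and $g_0,g_1$ be the truncated densities of $Y_j$ and $V_j$ given their labels. Put
$$\bar f=(1-p)f_0+pf_1,\qquad\bar g=(1-p)g_0+pg_1.$$
The joint density of $(Y_j,V_j)$ is $\bar f\bar g$ under $\mathsf H_1$. Under $\mathsf H_0$ it is
$$\bar f\bar g+p(1-p)(f_1-f_0)(g_1-g_0).$$

On the truncation interval, $|\log(f_1/f_0)|\le C\gamma\lambda$. For $c_1$ small this gives $|f_1-f_0|\le\omega\bar f$, and likewise $|g_1-g_0|\le\omega\bar g$. For signs $A_j$ and $B_j$, the functions
$$\bar f+A_j(f_1-f_0)/\omega\qquad\text{and}\qquad\bar g+B_j(g_1-g_0)/\omega$$
are therefore probability densities. Draw $Y_j$ and $V_j$ from them. Independent uniform signs produce $\mathsf H_1$, and uniform signs with correlation $\varrho=p(1-p)\omega^2$ produce $\mathsf H_0$.

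A party holding $A$ can now simulate the target, and a party holding $B$ can simulate all the sources. By Lemma 11, Pinsker's inequality and Jensen's inequality, the two transcript laws are at total variation distance at most
$$0.01+\varrho\sqrt{3\mathcal I/2},\qquad\mathcal I=I(Z;A,B\mid W,E),\tag{11}$$
where the information is computed under $\mathsf H_0$.

**Step 4: the information is small.** Work under $\mathsf H_0$, and let $\iota=\log(dP_{Z\mid V}/dP_Z)$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that $\operatorname{Ent}f\le\frac12\mathbb E(\|\nabla f\|_2^2/f)$ under $\mathcal N(0,I_d)$. Apply it to the likelihood of each transcript as a function of $V$, and integrate over transcripts. By (7),
$$I(V;Z)\le\frac1{2n}\mathbb E\operatorname{tr}J(\theta,\theta)\le\frac{10U}n,\qquad\text{so}\qquad\mathbb E\iota_+\le\frac{10U}n+1.$$

Given $V$, the transcript is a private function of the independent records in $D_0$. Apply Lemma 10 conditionally on $V$, with $\beta=1/(10d)$. By (1), it provides an event $\mathcal G$ with $\mathbb P(\mathcal G^c)\le1/(5d)$ on which the density in that lemma is at most $e^\kappa$, where $\kappa\lesssim n\epsilon^2+\lambda$.

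Let $\Omega=(W,\mathbf 1_E,A,B,V,D_0)$, with the signs fixed arbitrarily off $E$. The transcript depends on $\Omega$ only through $(V,D_0)$. On $\mathcal G$, the law of $(\Omega,Z)$ therefore has density at most $e^{\kappa+\iota}$ relative to $P_\Omega\otimes P_Z$. Since $\mathbb P(E\cap\mathcal G)\ge1/2$,
$$I(Z;A,B\mid W,E\cap\mathcal G)\le\mathrm{KL}(P_{\Omega,Z\mid E\cap\mathcal G},P_\Omega\otimes P_Z)\le\kappa+\log2+2\,\mathbb E\iota_+.$$

Revealing $\mathbf 1_{\mathcal G}$ adds at most $\log2$ of information, and the signs have entropy at most $2d\log2$. Hence
$$\mathcal I\le\log2+I(Z;A,B\mid W,E\cap\mathcal G)+2d\log2\cdot\mathbb P(\mathcal G^c\mid E)\lesssim U/n+\lambda,$$
where we used $n\epsilon^2\le U/n$. Also $\mathcal I\le2d\log2$. Together these give $\mathcal I\lesssim m\lambda$.

Finally, $\varrho\sqrt{m\lambda}\le c_2/4$ by the choice of $\omega$. For $c_2$ small, (11) is below $1/4$. ∎

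## C Technical Details of Section 4

### C.1 Proof of Corollary 5

A symmetric norm is monotone in the moduli of the coordinates. Splitting the ordered coordinates into dyadic blocks gives
$$\|u\|\le\sum_{t=1,2,4,\dots}\psi(t)\,u_{(t)}.$$
If $\|u\|\ge C\ell^3\max_t\psi(t)\rho_t/\sqrt t$, some $t$ therefore satisfies the condition of Theorem 3.

Conversely, the triangle inequality gives $\psi(\lceil t/10\rceil)\ge\psi(t)/10$. Every $u\in\Delta_t(\rho)$ thus has $\|u\|\ge\psi(t)\rho/(10\sqrt t)$. Apply Theorem 4 at the maximising $t$. ∎

### C.2 Proof of Theorem 6

**Part (i).** By Lemma 9, with probability at least $0.9$ the difference of the two releases is within $h_*=C\ell^{3/2}\sigma_*$ of $u$ in every coordinate. Soft-thresholding at $h_*$ then gives $|\hat u_j-u_j|\le|u_j|\wedge2h_*$.

**Part (ii).** Choose $u^*\in\Delta$ with $\Psi(u^*)\ge\frac12\sup_\Delta\Psi$. Let $t=\lceil d/2\rceil$, and put $a_i=u^*_{(i)}\wedge c\sigma_*$ for $i\le t$. Then $\sum_ia_i^2\gtrsim\sup_\Delta\Psi$.

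Draw a uniform injection $\pi:[t]\to[d]$, uniform signs $\chi_i$ and $\theta\sim\mathcal N(0,L^2I_d)$, all independently. Set
$$u=\sum_{i\le t}\chi_ia_ie_{\pi(i)}\in\Delta.$$

Fix $i$, and condition on all other positions and signs. Let $w$ be their contribution to $u$. The position $\pi(i)$ is uniform on at least $d/2$ coordinates. By (7) and (9), for either sign,
$$\mathbb E\,H^2(P_{\theta+w,\theta},P_{\theta+w\pm a_ie_{\pi(i)},\theta})\le10a_i^2U/d+o(1)\qquad(L\to\infty).$$
By data processing, the same quantity is at most $na_i^2/8$. Since $n\wedge(U/d)\le2/\sigma_*^2$, it is at most $20c^2+o(1)$.

Take $c$ small and $L$ large. By the triangle inequality, the transcript laws for $\chi_i=1$ and $\chi_i=-1$ are on average within $1/5$ in total variation. Hence the event $\chi_i\hat u_{\pi(i)}\le0$ has probability at least $2/5$, and on it coordinate $\pi(i)$ contributes at least $a_i^2$ to the loss.

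The fraction of indices at which this event occurs, weighted by $a_i^2$, lies in $[0,1]$ and has mean at least $2/5$. It is thus at least $1/5$ with probability at least $1/4$. The same holds for some fixed $(\theta,u)$ in the support of the prior, which proves the claim. ∎
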